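# Unbiased Risk Estimators Sort Finite Weak-Supervision Problems into Four Rates: The Price of Unobserved Classes in Cost-Sensitive Multi-Class Positive-Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-class positive-unlabeled (MPU) learning uses labeled examples of some classes and an unlabeled mixture of all of them. Like other weakly supervised methods, it is usually justified by an unbiased risk estimator and an error bound for models of limited capacity. We ask instead how closely $n$ weak examples can match an *arbitrary* supervised learner with $m$ clean examples, in expected cost and on every distribution at once. We answer this on countable feature spaces, for every nontrivial finite cost matrix and every known, finite, class-conditional reporting scheme that sometimes reports each class. For $\log n\le m\le cn$, the worst-case gap takes one of four forms. It is exponentially small if every nonnegative loss has a nonnegative unbiased estimator. It is of order $m/n$, up to a factor $\log(n/m)$, if every loss has an unbiased estimator but negative values are unavoidable. It is of order $\sqrt{m/n}$ if the cost differences have unbiased estimators but some other loss does not. Otherwise it is constant. For observed-class detection in MPU, the gap is $m/n$ up to the logarithm with one unobserved class, and of order $\min\{1,\sqrt{m\log u/n}\}$ with $u\ge2$. With one unobserved class, the worst gap over costs of affine rank at most $r\le n/m$ is $\sqrt r\,m/n$ up to logarithms. The results are information-theoretic.

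## I. Introduction

Complete labels are often the most expensive part of a classification problem. Weakly supervised learning replaces them with cheaper observations, such as noisy labels [2] or positive and unlabeled (PU) data [3]. Its main tool is the unbiased risk estimator (URE), which rewrites the supervised risk as an expectation over what is observed.

In MPU learning [4], [5], labels are available for the *observed* classes, while the *unobserved* classes occur only in an unlabeled pool. Zhang et al. [1] give a cost-sensitive treatment and stress two difficulties. The URE can become negative, and individual unobserved classes cannot be identified. They respond with a nonnegativity correction in the spirit of [6], and by restricting the goal to detection of the observed classes. This leaves a basic question: how much does each difficulty cost when the data are used as well as possible?

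Existing theory answers such questions one model class at a time. Niu et al. [7] compare error bounds for PU and supervised risk minimization. Mansouri and Ben-David [8] give nearly matching PU sample bounds for VC classes. Van Rooyen and Williamson [9] give upper and lower bounds for general corruption processes. These results do not say whether a given supervised procedure, with no capacity restriction, can be matched. The enumerate-and-validate reduction of Hopkins et al. [10] does treat learners as black boxes. Adapted to our question, it gives a gap of order $\sqrt{m/n}$.

We study the best possible gap, a version of Le Cam's deficiency [11], [12] restricted to classification. Its order is decided by which UREs exist.

- **A complete classification.** Every nontrivial finite problem in our model has one of four rates: exponentially small, $m/n$ up to a logarithm, $\sqrt{m/n}$, or constant (Theorem 1). The worst-case sample overheads at accuracy $\varepsilon$ are $1$, $1/\varepsilon$, $1/\varepsilon^2$ and infinity, up to logarithms (Corollary 1). The statement is analogous to the classification of partial monitoring games [13], though the problem and proofs differ.
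- **The price of unobserved classes.** The rate for observed-class detection changes as soon as there are two unobserved classes, even though the task never asks to tell them apart. We also find the worst-case dependence on their number and, up to logarithms, on the rank of the costs (Theorem 2).
- **An exchange inequality.** The $m/n$ bound needs no margin or capacity assumption. It follows from an inequality that trades weak examples for clean ones in any Bayesian learning problem whose reporting scheme has full row rank (Lemma 5).

Section II fixes notation, and Section III defines the model and the four types. Section IV states the rates. Section V develops the exchange inequality, Section VI gives examples, and Section VII concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Ordinary Multi-class Supervised Learning

Let $\mathcal X$ be countably infinite and $\mathcal Y=\{1,\dots,k\}$. For a distribution $D$ on $\mathcal X\times\mathcal Y$, write $D_x=(D(x,y))_y\in\mathbb R_+^k$. A *clean example* is a draw from $D$. A learner is any map, possibly randomized, from samples to classifiers.

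We write $e_y$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $|p|=\sum_yp_y$ for $p\ge0$. The notation $p>0$ means that all coordinates are positive.

### B. Positive and Unlabeled Learning

In MPU learning, the learner receives a sample from $p(x\mid y)$ for each observed class $y$, and a sample from the marginal $p(x)$. With class priors $\pi_y$, the total density of the unobserved classes is
$$p(x)-\sum_{y\text{ observed}}\pi_y\,p(x\mid y).$$
The subtraction is the source of negative estimates. The formula also shows that only the sum of the unobserved classes can be recovered.

### C. Cost-Sensitive Learning

Let $\mathcal A$ be a finite set of decisions. Decision $a$ has cost vector $\ell_a\in[0,1]^k$, and these vectors form the cost matrix [14]. A classifier $h:\mathcal X\to\mathcal A$ has risk
$$R_D(h)=\sum_x\langle\ell_{h(x)},D_x\rangle .$$
For a learner $\mathsf A$, $R_D(\mathsf A)$ is the expected risk of its output. *Excess risk* is measured from $\min_hR_D(h)$.

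Put $\phi(p)=\min_a\langle\ell_a,p\rangle$. We merge identical decisions and delete every decision that is not uniquely optimal for any $p>0$. This leaves $\phi$ unchanged on a dense subset of $\mathbb R_+^k$, and hence everywhere. The costs are *nontrivial* if at least two decisions remain, which we assume throughout. Their *affine rank* $r\ge1$ is the dimension of the affine hull of the remaining vectors.

## III. The Proposed Approach

### A. Data Generation Process

A *reporting scheme* is a known nonnegative matrix $T$. Its rows are indexed by classes and its columns $T_o$ by finitely many symbols $o$. Every row sum lies in $(0,1]$.

**Generation of a weak example.** Draw $(x,y)\sim D$. Report $(x,o)$ with probability $T_{yo}$. With the remaining probability, report a blank that reveals neither $x$ nor $y$.

**Generation of MPU data.** Use one symbol for each observed class and one symbol "?". Put $T_{y?}=1/2$ for all $y$, and $T_{yy}=1/2$ for observed $y$. All other entries are zero. Given the symbol counts, $n$ weak examples are exactly the independent class-conditional and unlabeled data sets of [1]. Their expected sizes are $n\pi_y/2$ and $n/2$.

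### B. Cost-Sensitive Deficiency

**Definition 1.** Let $\mathsf A$ range over learners using $m$ clean examples, and $\mathsf B$ over learners using $n$ weak examples. The *deficiency* is
$$\Delta(m,n)=\sup_{\mathsf A}\ \inf_{\mathsf B}\ \sup_D\ \big[R_D(\mathsf B)-R_D(\mathsf A)\big].$$

The learner $\mathsf B$ may depend on $\mathsf A$, but not on $D$. The coefficient of $R_D(\mathsf A)$ is exactly one, so any expected-risk guarantee for $\mathsf A$ passes to $\mathsf B$ with an additive loss of $\Delta(m,n)$.

Let $\Pi$ be a finitely supported prior on $D$. Write $p_x$ for the posterior mean of $D_x$ after $i$ weak and $j$ clean examples. The Bayes risk is $\mathcal B(i,j)=\mathbb E\sum_x\phi(p_x)$. The following is the usual duality for deficiencies [12].

**Lemma 1.** The infimum in Definition 1 is attained, and
$$\Delta(m,n)=\sup_\Pi\,[\mathcal B(n,0)-\mathcal B(0,m)].$$

The proof is in Appendix I. In particular, $\Delta$ depends on the costs only through $\phi$, so the deletions in Section II-C do not change it.

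### C. Four Types of Unbiased Risk Estimation

A vector $\theta$, indexed by symbols, is a *URE* for a loss $v\in\mathbb R^k$ if $T\theta=v$. A symbol $o$ is *private* to class $y$ if $T_o$ is a positive multiple of $e_y$. The loss $e_y$ has a nonnegative URE exactly when $y$ has a private symbol.

**Definition 2.** A problem has exactly one of the following types.

- **Type I.** Every nonnegative loss has a nonnegative URE. Equivalently, every class has a private symbol.
- **Type II.** Every loss has a URE, but some class has no private symbol.
- **Type III.** Some loss has no URE, but every difference $\ell_a-\ell_b$ has one.
- **Type IV.** Some difference $\ell_a-\ell_b$ has no URE.

## IV. Theoretic Analysis

### A. Deficiency Bounds

We begin with two direct constructions. The second adapts the idea of [10].

**Lemma 2.** Choose a symbol $o(y)$ for each class and $\nu\in(0,1/2]$ with $T_{y,o(y)}\ge\nu$ for all $y$. Suppose that at most $u$ classes are assigned the same symbol, and that $1\le m\le\nu n/4$.

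(a) If each $o(y)$ is private to $y$, then $\Delta(m,n)\le e^{-\nu n/8}$.

(b) If every $\ell_a-\ell_b$ has a URE with $\|\theta\|_\infty\le\kappa$, then, for an absolute constant $C$,
$$\Delta(m,n)\le C\kappa\sqrt{\frac{m\log(eu/\nu)}{n}}+e^{-\nu n/16}.$$

In the rest of this subsection, constants are positive and depend only on $T$ and the costs.

**Lemma 3.**

(a) If the problem is not of Type I, then $\Delta(m,n)\ge cm/n$ for $1\le m\le n$.

(b) Suppose the problem has Type II or III. Let $N\ge1$ be an integer and $0<\alpha\le\alpha_0$. Put $\iota=\alpha$ in Type II and $\iota=1$ in Type III. There is a finite family of distributions with two properties:

- For $m\ge C_1N/\iota$, some supervised learner has excess risk at most $c_2\alpha$ on every member.
- For $n\le c_1N/\alpha^2$, every weak learner has excess risk at least $3c_2\alpha$ on average over the family.

(c) In Type IV, there are two distributions with the same weak law for which the uniform prior gives $\mathcal B(n,0)-\mathcal B(0,m)\ge c$ for all $m,n\ge1$.

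In each construction, all distributions have the same class priors.

These lemmas and Theorem 3 in Section V give the main result.

**Theorem 1 (Four rates).** For every reporting scheme and all nontrivial costs, there are constants $c_0,c,C$ such that the following holds whenever $1\le m\le c_0n$ and $m\ge\log n$.

| Type | Deficiency |
|---|---|
| I | $\Delta(m,n)\le e^{-cn}$ |
| II | $c\,\dfrac mn\le\Delta(m,n)\le C\,\dfrac mn\log\dfrac nm$ |
| III | $c\sqrt{\dfrac mn}\le\Delta(m,n)\le C\sqrt{\dfrac mn}$ |
| IV | $c\le\Delta(m,n)\le1$ |

The lower bounds hold even if the weak learner is told the class priors.

For a family $\mathcal P$ of distributions, let $m_{\mathcal P}(\varepsilon)$ be the least number of clean examples with which some learner has excess risk at most $\varepsilon$ throughout $\mathcal P$. Define $n_{\mathcal P}(\varepsilon)$ in the same way for weak examples.

**Corollary 1 (Sample overhead).** For every $\mathcal P$ and $0<\varepsilon\le1/2$,
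$$n_{\mathcal P}(2\varepsilon)\le C\Big(m_{\mathcal P}(\varepsilon)+\log\frac2\varepsilon\Big)\cdot\begin{cases}1&\text{in Type I},\\ \varepsilon^{-1}\log(1/\varepsilon)&\text{in Type II},\\ \varepsilon^{-2}&\text{in Type III}.\end{cases}$$
For every sufficiently small $\varepsilon$, there are families with arbitrarily large $m_{\mathcal P}(\varepsilon)$ on which $n_{\mathcal P}(2\varepsilon)/m_{\mathcal P}(\varepsilon)$ is at least $c/\varepsilon$ in Type II and at least $c/\varepsilon^2$ in Type III. In Type IV, some family has $m_{\mathcal P}(\varepsilon)<\infty=n_{\mathcal P}(2\varepsilon)$.

Lemma 2 is proved in Appendix I and the other statements in Appendix II.

*Discussion.* The need for negative estimates has a statistical price that no correction removes: it separates Type II from Type I. That price is much smaller than the $\sqrt{m/n}$ obtained by validating candidates with a URE. The smaller rate requires UREs for all losses, including losses unrelated to the task.

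These are worst-case statements over learners and families. For a particular family, such as a VC class, a direct analysis may give a much smaller overhead.

### B. Dependence on the Unobserved Classes and the Costs

Consider the MPU scheme with at least one observed class and $u\ge1$ unobserved classes. Assume that each $\ell_a$ is constant on the unobserved classes. The *detection cost* has two decisions, accept and reject. It charges one for accepting an unobserved class or rejecting an observed class, and its affine rank is one.

**Theorem 2.** Let $1\le m\le n$. The constants below are absolute. In particular, they do not depend on the number of observed classes.

(a) If $u=1$ and $m\ge\log n$, then
$$\Delta(m,n)\le C\sqrt r\,\frac mn\log\frac{en}{m}.$$
For the detection cost, $\Delta(m,n)\ge cm/n$.

(b) For every integer $1\le r_0\le n/m$, some problem with $u=1$ and $r\le r_0$ has
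$$\Delta(m,n)\ge c\sqrt{\frac{r_0}{\log(en/m)}}\;\frac mn .$$

(c) If $u\ge2$, then $\Delta(m,n)\le C\sqrt{m\log u/n}$. For the detection cost,
$$\Delta(m,n)\ge c\min\big\{1,\sqrt{m\log u/n}\big\}.$$

The proof is in Appendix III.

**Remark 1.** Merging the unobserved classes makes the risk identifiable, but it does not make their number irrelevant. In (c), the supervised learner sees their individual labels, and those labels can carry information about the detection boundary.

## V. The Barrier-Corrected Function

### A. Motivation and Construction

Suppose a clean label at $x'$ would change the best decision at $x$. A weak label at $x'$ moves the posterior at $x$ by less, and may not change that decision. We therefore add a barrier to the Bayes objective, so that small movements also count as progress.

This is not enough when the clean label is rare. In that case we use the symmetry of posterior second moments: a weak label at $x$ moves the probability of the rare label at $x'$ by a substantial relative amount. A second potential records that movement.

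Bounding posterior correlations by a telescoping potential is familiar from [15], [16]. Our use of barriers is influenced by bandit linear optimization [17].

Let $\mathcal K=\operatorname{conv}\{\mathbf 1-\ell_a\}\subseteq[0,1]^k$. Its relative interior has an $r$-self-concordant barrier $F$ [18], [19]. Normalize $F$ so that $\min F=F(s_0)=0$. Write $\|h\|_s$ for the Hessian norm at $s$, and $\mathrm{Br}_F$ for the Bregman divergence. We use the following standard properties [18].

- **(B1)** If $\|h\|_s<1$, then $s+h$ is in the relative interior of $\mathcal K$. If $\|h\|_s\le1/2$, then $\mathrm{Br}_F(s+h,s)\le\|h\|_s^2$.
- **(B2)** With $t=\|s'-s\|_s$, we have $\mathrm{Br}_F(s',s)\ge t-\log(1+t)\ge t\min\{1,t\}/4$.
- **(B3)** For $s\in\mathcal K$ and $0<\lambda\le1$, we have $F((1-\lambda)s+\lambda s_0)\le r\log(1/\lambda)$.

Fix $0<\lambda\le\gamma\le1$. The *corrected function* is
$$\Phi(p)=\max_s\big[\langle s,p\rangle-\lambda|p|F(s)\big],\qquad p\ge0 .$$
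It is convex and positively homogeneous. By (B3),
$$0\le|p|-\phi(p)-\Phi(p)\le\lambda|p|\big(1+r\log(1/\lambda)\big).\tag{1}$$

For $p\ne0$, let $s(p)$ be the maximizer and put $\bar s(p)=s(p)-\lambda F(s(p))\mathbf 1$. Comparison with $s_0$ gives $\lambda F(s(p))\le1$, so $\bar s(p)\in[-1,1]^k$. Define
$$b_p(w)=\Phi(w)-\langle\bar s(p),w\rangle .$$
This function is nonnegative, subadditive and positively homogeneous on $\mathbb R_+^k$. The next lemma controls its value on a *difference* of two vectors.

**Lemma 4.** Let $w,w_-\ge0$ and $w_+=w+w_-$. Suppose that $q\in[0,1]$ and $\rho\ge0$ satisfy
$$\|w-qw_+\|_1^2\le(q+\gamma)(|w|+q|w_+|)\,\rho .\tag{2}$$
Then, for an absolute constant $C_0$ and every $p\ne0$,
$$b_p(w)\le C_0\left[\frac{b_p(w_+)+b_p(w_-)}{\gamma}+\frac{\gamma\rho}{\lambda}\right].$$

The proof is in Appendix IV.

### B. Exchanging Weak Examples for Clean Examples

Suppose that $\kappa\ge1$ and a nonempty set $\mathcal N\subseteq\mathcal Y$ satisfy two conditions:

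- **(U1)** Every $v\in[-1,1]^k$ has a URE with $\|\theta\|_\infty\le\kappa$.
- **(U2)** Every class $y\notin\mathcal N$ has a private symbol $o$ with $T_{yo}\ge1/\kappa$.

In Type II, these hold with $\mathcal N=\mathcal Y$ and some finite $\kappa$.

For $y\in\mathcal N$, choose a URE $\theta$ for $e_y$ as in (U1), with positive and negative parts $\theta_\pm$. Put $v^y_\pm=T\theta_\pm$. Then $v^y_+=e_y+v^y_-$ and $0\le v^y_\pm\le\kappa\mathbf 1$. Define
$$\psi(z)=\frac1\gamma\int_z^1\log\Big(1+\frac\gamma x\Big)dx,\qquad
\Psi(p)=\sum_{y\in\mathcal N}\langle v^y_+,p\rangle\,\psi\!\left(\frac{p_y}{\langle v^y_+,p\rangle}\right),$$
where a term with zero denominator is zero. On $(0,1]$ we have $\psi''(z)=1/(z(z+\gamma))$ and $0\le\psi\le2+\log(1/\gamma)$. Thus $\Psi$ is convex and positively homogeneous.

For a prior $\Pi$, with $i$ weak and $j$ clean examples, put
$$f(i,j)=\mathbb E\sum_x\Phi(p_x),\qquad G(i,j)=\mathbb E\sum_x\Psi(p_x).$$
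Both are nondecreasing in $i$ and $j$, by Jensen's inequality. Also,
$$0\le G(i,j)\le G_{\max}:=|\mathcal N|\kappa\big(2+\log(1/\gamma)\big).$$

**Lemma 5 (Exchange inequality).** Assume (U1) and (U2). Put $L=(C_0+1)|\mathcal N|\kappa/\gamma$ and $K=9C_0\kappa^2\gamma/\lambda$. For every $\Pi$ and all $i,j\ge0$,
$$f(i,j+1)-f(i,j)\le L\,[f(i+1,j)-f(i,j)]+K\,[G(i+1,j)-G(i,j)].$$

**Theorem 3.** Assume (U1) and (U2). For an absolute constant $C$ and all $1\le m\le n$,
$$\Delta(m,n)\le C\,|\mathcal N|\,\kappa^3\sqrt r\;\frac mn\log\frac{en}m+e^{-m}.$$

Both proofs are in Appendix V.

## VI. Examples

The type of a problem is found by inspecting the columns of $T$ and their span. The table assumes nontrivial costs.

| Supervision | Type |
|---|---|
| MPU with every class observed | I |
| Labels hidden independently with a fixed probability below one | I |
| MPU with one unobserved class, including binary PU | II |
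| Class-conditional noise with an invertible matrix that is not a permutation | II |
| Uniform complementary labels, $k\ge3$ | II |
| MPU with several unobserved classes that share their costs | III |
| Coarse labels that merge some classes, with costs depending only on the coarse label | III |
| MPU with several unobserved classes and the full zero-one loss | IV |

For MPU, the column span consists of the vectors that are constant on the unobserved classes. This gives all four MPU rows.

## VII. Conclusion

For finite reporting schemes and costs, the existence and sign of unbiased risk estimators determine, up to one logarithm, how closely weak data can match an arbitrary supervised learner. For observed-class detection, one unobserved class gives a nearly linear rate in $m/n$, while two give its square root.

We have not closed the logarithmic gap in Type II. The learner in Theorem 3 comes from a minimax argument, and we make no claim of computational efficiency. We also leave open whether the factor $\sqrt r$ is needed for the ordinary zero-one loss.

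## Appendix I. Proofs of Lemmas 1 and 2

**Lemma 1.** For expected risk, a weak learner is specified by a distribution on $\mathcal A$ for each pair of a sample and a test point. These specifications form a countable product of simplices, which is compact and convex. Each map $\mathsf B\mapsto R_D(\mathsf B)$ is affine and continuous, by dominated convergence.

For fixed $\mathsf A$, the minimax theorem [20] therefore gives
$$\min_{\mathsf B}\sup_D[R_D(\mathsf B)-R_D(\mathsf A)]=\sup_\Pi\big[\mathcal B(n,0)-\mathbb E_\Pi R_D(\mathsf A)\big].$$
Take the supremum over $\mathsf A$ and exchange the two suprema. ∎

**Lemma 2.** Suppose a weak example has hidden label $y$. If its symbol is $o(y)$, mark it with probability $\nu/T_{y,o(y)}$. Otherwise do not mark it. Each example is marked with probability $\nu$, independently of $(x,y)$. Hence the marked examples, with their hidden labels, are independent draws from $D$.

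(a) With private symbols, the learner can perform the marking and knows the marked labels. It runs $\mathsf A$ on the first $m$ marked examples. By the Chernoff bound, there are fewer than $m$ with probability at most $e^{-\nu n/8}$.

(b) Use the first $\lceil n/2\rceil$ examples to build candidates, and the remaining $n_2$ for validation.

A *description* $e$ reads the first part in order. At each position it either skips or assigns a label $y$ for which $o(y)$ is the reported symbol. It stops at its $m$-th assignment. Let $h_e$ be the output of $\mathsf A$ on the resulting sample.

Give a skip weight $1-\nu$ and an assignment weight $\nu/u$, and let $w(e)$ be the product of the weights. Descriptions are prefix-free, so $\sum_ew(e)\le1$.

The marking defines a true description $e^*$, except with probability at most $e^{-\nu n/16}$. Its expected number of skips is at most $m(1-\nu)/\nu$. Therefore
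$$\mathbb E\big[\log(1/w(e^*));\ e^*\text{ exists}\big]\le H:=m\log(eu/\nu).$$

Fix a decision $a_0$, and let $\theta^a$ be the given URE for $\ell_a-\ell_{a_0}$. Let $\widehat R(h)$ be the validation average of $\theta^{h(x)}_o$, with blanks contributing zero. It is unbiased for $R'(h)=R_D(h)-R_D(a_0)$.

Select $e$ to minimize $\widehat R(h_e)+\beta\log(1/w(e))$, and output any classifier if there is no description. Condition on the candidates. Jensen's inequality and Hoeffding's lemma give
$$\mathbb E\max_e\Big[R'(h_e)-\widehat R(h_e)-\beta\log\frac1{w(e)}\Big]\le\beta\log\sum_ew(e)\,e^{\kappa^2/(2\beta^2n_2)}\le\frac{\kappa^2}{2\beta n_2}.$$
Now compare the selected description with $e^*$, which is independent of the validation data. The expected risk is at most
$$R_D(\mathsf A)+\beta H+\frac{\kappa^2}{2\beta n_2}+e^{-\nu n/16}.$$
Optimizing $\beta$ proves (b). ∎

## Appendix II. Proofs of Lemma 3, Theorem 1 and Corollary 1

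We specify distributions by their vectors $D_x$. When the class priors are fixed, so is the probability of a blank.

**Lemma 3(a).** Let $y$ have no private symbol. Put $\omega_0=\mathbf 1-e_y$ and $\omega_1=\beta e_y$, with $\beta\in(0,1]$ so small that $T^\top\omega_1\le T^\top\omega_0$.

Choose distinct decisions $a,b$ and vectors $0<\eta_1\le\eta_0$ with $|\eta_0|=1$, such that $b$ is uniquely optimal at $\eta_0$ and $a$ at $\eta_1$.

Draw independent bits $\sigma_1,\dots,\sigma_n$, each equal to one with probability $q$. Block $j$ has a *key point* with vector $\alpha\omega_{\sigma_j}/n$ and a *payoff point* with vector $\alpha\eta_{\sigma_j}/n$. A final *sink point* has vector $\eta_0$ minus the sum of all these vectors. Take the constant $\alpha$ small enough that the sink vector is always at least $\eta_0/2$ and always has $b$ as its optimal decision.

Change $\sigma_j$ from zero to one, holding the other bits fixed. No weak report at a key or payoff point becomes more likely. A report at the sink becomes more likely by a factor of at most $1+C/n$. The likelihood of any weak sample therefore increases by a factor of at most $e^C$. So the posterior odds of $\sigma_j=1$ never exceed $e^Cq/(1-q)$.

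The function $\phi$ is piecewise linear. Hence there is $\rho_0>0$ such that, throughout $0\le\rho\le\rho_0$, one fixed decision is optimal at $\omega_0+\rho\omega_1$ and $b$ is optimal at $\eta_0+\rho\eta_1$. Fix $q>0$ so that the odds never exceed $\rho_0$. Then one fixed classifier $h_0$ is Bayes optimal for every weak sample.

A supervised learner follows $h_0$ with one exception. If it sees label $y$ at the key point of a block, it uses $a$ at that block's payoff point. This observation proves that $\sigma_j=1$, and it has probability at least $q\alpha\beta m/(2n)$.

Each such switch saves $\alpha\langle\ell_b-\ell_a,\eta_1\rangle/n$. Summing over the $n$ blocks and applying Lemma 1 proves (a).

**Lemma 3(b).** Choose $\eta>0$ at which two decisions $a,b$ are optimal, and put $\zeta=\ell_a-\ell_b$. Take $\alpha_0\le1$ small enough that $\alpha_0|\zeta_y|\le\eta_y/2$ for all $y$. Define $\omega_\pm$ as follows.

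- In Type II, let $y$ have no private symbol, and put $\omega_-=\mathbf 1-e_y$ and $\omega_+=\omega_-+\alpha e_y$.
- In Type III, choose $\xi\ne0$ with $T^\top\xi=0$ and $\eta\pm\xi\ge0$, and put $\omega_\pm=\eta\pm\xi$. Every cost difference is orthogonal to $\xi$.

For signs $\sigma_1,\dots,\sigma_N$, block $j$ has four points with vectors
$$\eta+\sigma_j\alpha\zeta,\qquad \eta-\sigma_j\alpha\zeta,\qquad \omega_{\sigma_j},\qquad \omega_{-\sigma_j},$$
each divided by $ZN$. Here $Z=2|\eta|+|\omega_+|+|\omega_-|$ is bounded above and below by constants.

Flipping $\sigma_j$ changes the probabilities of weak reports only in block $j$, and only by relative amounts $O(\alpha)$. In Type II, this uses the fact that every symbol available to $y$ is available to another class. The Kullback–Leibler divergence per weak example is thus $O(\alpha^2/N)$. For small $c_1$ and $n\le c_1N/\alpha^2$, the two sample laws have total variation distance at most $1/2$.

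The regrets of any decision at $\eta+\alpha\zeta$ and at $\eta-\alpha\zeta$ sum to at least
$$2\phi(\eta)-\phi(\eta+\alpha\zeta)-\phi(\eta-\alpha\zeta)\ge\alpha\|\zeta\|_2^2 .$$
Apply this two-point bound at the first two points of every block. The average excess risk of any weak learner is at least $\alpha\|\zeta\|_2^2/(2Z)\ge3c_2\alpha$, for a suitable $c_2$.

For one clean example, the last two points contribute at least $c\iota/N$ to the squared Hellinger distance between $\sigma_j=1$ and $\sigma_j=-1$. The likelihood-ratio test uses only block $j$ and errs with probability at most $e^{-c'm\iota/N}$.

Use the decisions that are optimal for the estimated signs. A wrong sign costs $O(\alpha/N)$; in Type III this uses the orthogonality of $\xi$ to the cost differences. The excess risk is therefore at most $C\alpha e^{-c'm\iota/N}$, which is at most $c_2\alpha$ when $C_1$ is large.

**Lemma 3(c).** Some cost difference lies outside the column span of $T$. So there is $\xi$ with $T^\top\xi=0$ for which $\langle\ell_a,\xi\rangle$ is not the same for all decisions.

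Take two decisions with different values, and join positive vectors at which they are uniquely optimal by a segment. Along it, an optimal decision can be chosen to be piecewise constant. At some change point $\eta>0$, two decisions $a,b$ are optimal and $\langle\ell_a-\ell_b,\xi\rangle\ne0$. Scale so that $|\eta|=1$ and $\eta\pm\xi\ge0$.

Use two points with vectors $(\eta\pm\sigma\xi)/2$, where $\sigma$ is a uniform sign. The weak law does not depend on $\sigma$, so $\mathcal B(n,0)=\phi(\eta)$.

If $M$ is the posterior mean of $\sigma$ given the clean sample, then
$$\mathcal B(0,m)\le\phi(\eta)-\tfrac12|\langle\ell_a-\ell_b,\xi\rangle|\;\mathbb E|M| .$$
The quantity $\mathbb E|M|$ is the total variation distance between the two clean sample laws. It is at least $\|\xi\|_1$ for $m\ge1$. ∎

**Theorem 1.** Lemma 2 gives the upper bounds in Types I and III. Theorem 3 gives the upper bound in Type II, since $e^{-m}\le1/n$.

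Lemma 3(a) and (c) give the lower bounds in Types II and IV. In Type III, apply Lemma 3(b) with $N=\lfloor m/C_1\rfloor$ and $\alpha=\sqrt{c_1N/n}$, which gives $\Delta\ge2c_2\alpha$. For small $c_0$ we have $\alpha\le\alpha_0$. We also have $N\ge1$, because $m\ge\log n\ge\log(1/c_0)$.

The class priors are constant in each construction, so revealing them does not help. ∎

**Corollary 1.** Apply Lemma 2 or Theorem 3 with $m=m_{\mathcal P}(\varepsilon)+\lceil\log(2/\varepsilon)\rceil$, and choose $n$ so that $\Delta(m,n)\le\varepsilon$. This gives the upper bounds.

For the lower bounds in Types II and III, take $\alpha=\varepsilon/c_2$ in Lemma 3(b). Then $m_{\mathcal P}(\varepsilon)\le\lceil C_1N/\iota\rceil$ and $n_{\mathcal P}(2\varepsilon)>c_1N/\alpha^2$. The upper bounds show that $m_{\mathcal P}(\varepsilon)\to\infty$ as $N\to\infty$.

In Type IV, use the two distributions of Lemma 3(c). Clean data distinguish them, while every weak learner has average excess risk at least $c$. ∎

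## Appendix III. Proof of Theorem 2

**Upper bounds.** Suppose $v\in[-1,1]^k$ takes the common value $v_*$ on the unobserved classes. It has the URE
$$\theta_?=2v_*,\qquad\theta_y=2(v_y-v_*)\quad(y\text{ observed}),$$
so we may take $\kappa=4$.

For (a), apply Theorem 3 with $\mathcal N$ consisting of the unobserved class. For (c), apply Lemma 2(b) with $\nu=1/2$, taking $o(y)=y$ for observed classes and $o(y)={?}$ otherwise. If $m>n/8$, the bound in (c) is trivial.

**Lower bound in (a).** Use only one observed class, and apply Lemma 3(a) to the resulting fixed two-class problem.

**Lower bound in (b).** Put $\Lambda=\log(en/m)$, and let $c_3$ be a small absolute constant. If $r_0<\Lambda/c_3^2$, the detection cost suffices. Otherwise put $\alpha=c_3/\sqrt{r_0\Lambda}$, so that $1/\alpha\le r_0$.

Let the observed classes be the vectors $y\in\{\pm1\}^{r_0}$. Decision $0$ always costs $1/2$. Decision $i\in\{1,\dots,r_0\}$ costs $(1-y_i)/2$ on observed classes and $1/2$ on the unobserved class.

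Take $N=\lceil n/r_0\rceil$ blocks and independent signs $\sigma_{ji}$, each positive with probability $1/3$. The distribution has three kinds of points.

- Block $j$ has a payoff point of mass $1/(3N)$. Its label is observed and has independent coordinates with means $\alpha\sigma_{ji}$.
- Block $j$ has $r_0$ key points, each of mass $1/(10n)$. The $i$-th has the unobserved label if $\sigma_{ji}=1$, and the all-minus label otherwise.
- A sink has the remaining mass, which is at least $1/3$, and the unobserved label.

Decision $0$ is always optimal at key points and at the sink.

Let $S_{ji}$ be the sum of the $i$-th coordinates of the labels reported at payoff point $j$. A blank has probability at least $1/6$. Whatever the other signs are, the weak likelihood ratio for $\sigma_{ji}=1$ against $\sigma_{ji}=-1$ is therefore at most
$$\Big(1+\frac3{10n}\Big)^n\Big(\frac{1+\alpha}{1-\alpha}\Big)^{S_{ji}}.$$
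The prior odds are $1/2$. So the posterior odds can exceed one only if $S_{ji}>1/(8\alpha)$.

Given the signs, $S_{ji}$ is a sum of independent variables bounded by one. Its mean is at most $\alpha r_0$ and its variance at most $r_0$. For small $c_3$, Bernstein's inequality gives
$$\Pr\big(S_{ji}>1/(8\alpha)\big)\le e^{-10\Lambda}\le e^{-10}m/n .$$
Relative to always choosing decision $0$, the weak Bayes learner thus saves at most $(\alpha/6)e^{-10}r_0m/n$.

A supervised learner uses decision $i$ at payoff point $j$ if it sees the unobserved label at key point $(j,i)$. Since $r_0m\le n$, each block has such an observation with probability at least $r_0m/(60n)$. This learner saves at least $(\alpha/6)r_0m/(60n)$. The difference between the two savings proves (b).

**Lower bound in (c).** Put $d=\lfloor\log_2u\rfloor$, and name $2^d$ unobserved classes by the vectors in $\{\pm1\}^d$. Take $m$ blocks, each containing $d$ pairs of points, with uniform mass on all points. Draw independent uniform signs $\sigma_{ji}$.

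At the two points of pair $(j,i)$, a fixed observed class has conditional probabilities $1/2\pm\alpha\sigma_{ji}$, where $\alpha\le1/4$. All remaining mass in block $j$ belongs to the unobserved class named $(\sigma_{j1},\dots,\sigma_{jd})$.

A clean sample contains an unobserved example from block $j$ with probability at least $1-e^{-1/2}>0.39$. Such an example reveals every sign in the block. Hence $\mathcal B(0,m)\le1/2-0.39\alpha$.

The weak law does not depend on the names of the unobserved classes. Flipping one sign gives divergence $O(n\alpha^2/(md))$. Take $\alpha=c\min\{1,\sqrt{md/n}\}$ with $c$ small. The total variation distance is then at most $0.1$, so $\mathcal B(n,0)\ge1/2-0.1\alpha$. Lemma 1 finishes the proof. ∎

## Appendix IV. Proof of Lemma 4

We may assume $w\ne0$. Write $b=b_p$, $s=s(p)$ and $\eta=p/|p|$, and put
$$W=|w|,\quad\mu=|w_+|,\quad d=\|w-qw_+\|_1,\quad B=b(w_+)+b(w_-),\quad Q=\frac B\gamma+\frac{\gamma\rho}\lambda .$$
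Then $B\le Q$, $\rho\le Q$, $B\rho/\lambda\le Q^2/4$ and $|W-q\mu|\le d$.

We have $b(w)=\langle\bar s(w)-\bar s(p),w\rangle$, and the first vector has entries in $[-2,2]$. Therefore
$$b(w)\le2W,\qquad b(w)\le q\,b(w_+)+2d.\tag{3}$$

**Case 1: $d\ge q\mu/2$.** Here $W\le3d$ and $W+q\mu\le5d$. Inequality (2) gives $d\le10\rho$, so $b(w)\le60Q$.

In the remaining cases $d<q\mu/2$. Hence $q>0$ and $q\mu\le2W$.

**Case 2: $B\ge2^{-10}\lambda\mu$.** By (2),
$$d^2\le4\mu\rho\le2^{12}B\rho/\lambda\le2^{10}Q^2 .$$
The second bound in (3) gives $b(w)\le65Q$.

**Case 3: $B<2^{-10}\lambda\mu$.** Optimality of $s$ gives $\lambda\langle\nabla F(s),h\rangle=\langle\eta,h\rangle$ for all directions $h$ parallel to $\mathcal K$. Thus, for every $v\ge0$,
$$b(v)=\max_{s'}\big[\langle s'-s,\,v-|v|\eta\rangle-\lambda|v|\,\mathrm{Br}_F(s',s)\big].\tag{4}$$

Put
$$h=s(w)-s,\qquad t=\|h\|_s,\qquad\tau=\min\{1,t\},\qquad X=\langle h,w-W\eta\rangle .$$
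If $t=0$, then $b(w)=0$, so assume $t>0$. Since $\mathcal K\subseteq[0,1]^k$, (B1) gives $\|h\|_\infty\le\tau$. From (4), (B2) and $b(w)\ge0$,
$$b(w)\le X,\qquad\lambda Wt\tau/4\le X.\tag{5}$$

Let $\chi=\sqrt{\lambda\mu B}$. Use $s'=s+\beta h$ and $s'=s-\beta h$ in (4), where $\beta t=\sqrt{B/(\lambda\mu)}<1/2$. If $B=0$, let $\beta\downarrow0$ instead. By (B1),
$$\big|\langle h,\,w_\pm-|w_\pm|\eta\rangle\big|\le2t\chi .$$
Since $w=w_+-w_-$, it follows that
$$X\le4t\chi.\tag{6}$$

We also have the decomposition
$$w-W\eta=(w-qw_+)-(W-q\mu)\eta+q(w_+-\mu\eta).$$
It gives $X\le2\tau d+2qt\chi$. So $X\le4qt\chi$ or $X\le4\tau d$.

Suppose first that $X\le4qt\chi$. By (5) and $W\ge q\mu/2$,
$$\tau\le32\sqrt{B/(\lambda\mu)}<1 .$$
Thus $t=\tau$, and (6) gives $X\le128B\le128Q$.

Suppose instead that $X\le4\tau d$. By (2) and $q\mu\le2W$,
$$X^2\le16\tau^2d^2\le96\,\frac{\tau^2W^2}{\mu}\,\rho+48\,\gamma\tau^2W\rho .$$
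Inequalities (5) and (6) give $\tau^2W^2/\mu\le256B/\lambda$ and $\tau^2W\le4X/\lambda$. Consequently
$$X^2\le6144\,Q^2+192\,QX,$$
and $X\le256Q$. The lemma holds with $C_0=256$. ∎

## Appendix V. Proofs of Lemma 5 and Theorem 3

**A scalar bound.** For $q\in(0,1]$ and $z\in[0,1]$,
$$\mathrm{Br}_\psi(z,q)=\int_q^z\frac{z-x}{x(x+\gamma)}\,dx\ \ge\ \frac{(z-q)^2}{9(q+\gamma)(z+q)}.\tag{7}$$
To check this, put $g=q+\gamma$.

- If $z\le q$, the denominator of the integrand is at most $qg$.
- If $q<z\le q+g$, it is at most $2zg$.
- If $z>q+g$, integrate only over $[q,q+g/2]$. There the numerator is at least $(z-q)/2$ and the denominator is at most $9g^2/4$. The integral is at least $(z-q)/(9g)$.

Each case implies (7).

**Lemma 5.** Condition on the $i$ weak and $j$ clean examples already seen. Under the posterior, put
$$p_x=\mathbb E[D_x],\qquad J_{xx'}=\mathbb E[D_xD_{x'}^\top].$$
The symmetry we need is $J_{x'x}=J_{xx'}^\top$. Points with $p_x=0$ contribute nothing and are omitted. Write $b_x=b_{p_x}$.

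Consider a further clean example $(x',y)$. Its probability times the updated mean at $x$ is $J_{xx'}e_y$, and these vectors sum to $p_x$ over $(x',y)$. By homogeneity, the expected increase in $\sum_x\Phi(p_x)$ is
$$\sum_{x,x'}\sum_yb_x(J_{xx'}e_y).\tag{8}$$

For a weak report $(x',o)$, the corresponding vector is $J_{xx'}T_o$. The blank contributes a nonnegative term. So a weak example increases the same sum in expectation by at least
$$\sum_{x,x'}V_{xx'},\qquad V_{xx'}:=\sum_ob_x(J_{xx'}T_o).\tag{9}$$

Fix $x,x'$. Classes outside $\mathcal N$ have distinct private symbols, so (U2) gives
$$\sum_{y\notin\mathcal N}b_x(J_{xx'}e_y)\le\kappa V_{xx'}.\tag{10}$$

Now fix $y\in\mathcal N$. If $p_{x'}(y)=0$, then $J_{xx'}e_y=0$ and there is nothing to bound; set $I_{xx'y}=0$. Otherwise put
$$w=J_{xx'}e_y,\qquad w_\pm=J_{xx'}v^y_\pm,\qquad q=\frac{p_{x'}(y)}{\langle v^y_+,p_{x'}\rangle}\in(0,1].$$
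Then $w_+=w+w_-$. Subadditivity and homogeneity give
$$b_x(w_+)+b_x(w_-)\le\kappa V_{xx'}.\tag{11}$$

Next exchange the roles of the two points. A weak report $(x,o)$ produces the vector $J_{x'x}T_o$ at $x'$. By symmetry, its inner product with $v^y_+$ is $\mu_o:=\langle T_o,w_+\rangle$. Its $y$-th coordinate is $\langle T_o,w\rangle$, which we write as $\mu_oz_o$ with $z_o\in[0,1]$.

At this vector, the $y$-th term of $\Psi$ exceeds its linearization at $p_{x'}$ by $\mu_o\mathrm{Br}_\psi(z_o,q)$. As in (9), a weak example therefore increases $\sum_{x'}\Psi(p_{x'})$ in expectation by at least
$$\sum_{x,x'}\sum_{y\in\mathcal N}I_{xx'y},\qquad I_{xx'y}:=\sum_o\mu_o\,\mathrm{Br}_\psi(z_o,q).\tag{12}$$

Apply (U1) to the sign vector of $w-qw_+$. This gives
$$\|w-qw_+\|_1\le\kappa\sum_o\mu_o|z_o-q| .$$
The row sums of $T$ are at most one, so $\sum_o\mu_o(z_o+q)\le|w|+q|w_+|$. Cauchy–Schwarz and (7) now yield
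$$\|w-qw_+\|_1^2\le9\kappa^2(q+\gamma)(|w|+q|w_+|)\,I_{xx'y}.$$

This is (2) with $\rho=9\kappa^2I_{xx'y}$. Lemma 4 and (11) give
$$b_x(J_{xx'}e_y)\le\frac{C_0\kappa}{\gamma}V_{xx'}+K\,I_{xx'y}.$$
Sum over $y\in\mathcal N$ and add (10). Then sum over $x,x'$ and use (8), (9) and (12). Taking the expectation over the examples already seen proves the lemma. ∎

**Theorem 3.** We may assume $n\ge2$. Put
$$N=\lfloor n/2\rfloor,\qquad\gamma=\frac{8(C_0+1)|\mathcal N|\kappa m}{N},\qquad\lambda=\frac\gamma{\sqrt r}.$$
If $\gamma\sqrt r>1/2$, the theorem is trivial for large $C$. Otherwise Lemma 5 applies, with $L=N/(8m)\ge1$.

Fix $\Pi$ and write $\partial G(i,j)=G(i+1,j)-G(i,j)$. Lemma 5 can be rearranged as
$$\frac1Lf(i,j+1)+\Big(1-\frac1L\Big)f(i,j)\le f(i+1,j)+\frac KL\,\partial G(i,j).$$
The left side describes giving up one weak example and receiving a clean example with probability $1/L$.

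Let $S_l\sim\mathrm{Bin}(l,1/L)$. Applying this exchange $N$ times gives
$$\mathbb Ef(i,S_N)\le f(i+N,0)+\frac KL\sum_{l=0}^{N-1}\mathbb E\,\partial G(i+N-l-1,S_l).$$

Average over $i=0,\dots,N-1$. For each $l$ and each value of $S_l$, the differences telescope in $i$, so their average is at most $G_{\max}/N$. Since $f$ is nondecreasing in its first argument and $2N\le n$,
$$\mathbb Ef(0,S_N)\le f(n,0)+\frac KLG_{\max}.\tag{13}$$

The variable $S_N$ has mean $8m$, so $\Pr(S_N<m)\le e^{-m}$. Hence $\mathbb E\mathcal B(0,S_N)\le\mathcal B(0,m)+e^{-m}$. Combining this with (1), (13) and $\sum_x|p_x|=1$ gives
$$\mathcal B(n,0)-\mathcal B(0,m)\le\frac KLG_{\max}+\lambda\Big(1+r\log\frac1\lambda\Big)+e^{-m}.$$

The first term is at most $9\kappa^2\sqrt r\,\gamma\,(2+\log(1/\gamma))$. Since $\sqrt r\le1/\gamma$, the second is at most $\gamma+2\sqrt r\,\gamma\log(1/\gamma)$. Finally, $m/n\le\gamma\le C|\mathcal N|\kappa m/n$.

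The resulting bound does not depend on $\Pi$, so Lemma 1 completes the proof. ∎
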